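# High Resolution Ensemble Kalman Filter: Bayes Optimality and Sharp Ensemble Sizes for Fully Observed Fields

Claude

*Autonomous unpublished manuscript*

## Abstract

The theory of banded, tapered and thresholded Ensemble Kalman Filters (EnKF) rests on consistent estimation of a forecast error covariance with short-range correlations. This premise fails when the dimension $p$ grows because a fixed domain is resolved more finely. This paper studies that limit for a periodic field driven by Gaussian noise with a power-law spectrum and observed at every grid point in white noise. The dynamics may be nonlinear, but are smooth, globally Lipschitz and local up to transport.

We prove that the cycled EnKF with a positive semidefinite taper of shrinking range asymptotically attains the Bayes risk, under an explicit condition on the taper and the ensemble size $n$. No inflation or resampling is used. The result holds over any fixed number of cycles, uniformly in time for strongly contractive dynamics, and in the presence of smooth model errors of order one.

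For the tapers below, the condition is also necessary for optimality throughout the model class. Let $d$ be the spatial dimension, $\alpha$ the smoothness of the noise field and $D=p^{d/(d+2\alpha)}$. The Gaspari–Cohn taper requires exactly $n\gg D^{2\alpha/3}$ when $\alpha<3/2$, and the Gaussian taper exactly $n\gg(\log p)^{d/2}$. With a band-limited taper, any prescribed relative accuracy is reached by an ensemble size that does not depend on the resolution.

## 1 Introduction

The Ensemble Kalman Filter (Evensen, 1994; Burgers et al., 1998) combines a numerical model with observations by propagating $n$ model runs and using their sample covariance in the Kalman update. In geophysical applications $n$ is of order one hundred, while the dimension $p$ of the state increases with every refinement of the model and the observing system. The sample covariance is therefore regularized, most often by entrywise multiplication with the taper of Gaspari and Cohn (1999).

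Motivated by high resolution data assimilation, Wang, Sun and Chen (2025) proposed high dimensional EnKFs (HD-EnKFs) built on the banding, tapering and thresholding estimators of Bickel and Levina (2008a,b) and Cai et al. (2010). They bounded the analysis error through the error of the covariance estimator. Their rates take the forecast ensemble to be independent and its covariance to be bandable or sparse.

Such covariance classes describe a domain that grows at a fixed resolution. When a fixed domain is refined, the largest eigenvalue of the covariance is of order $p$, and correlations over any shrinking distance tend to one. Meanwhile the optimal analysis error per grid point tends to zero, so the filter has to be judged relative to a vanishing error. The question behind the HD-EnKF thus remains: must the ensemble grow with the resolution, and how does this depend on the regularization?

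Earlier theory of localization concerns other regimes. Tong (2018) and de Wiljes and Tong (2020) bounded the errors of localized filters with short-range interactions. Al-Ghattas and Sanz-Alonso (2024) and Al-Ghattas et al. (2025) analysed one update under effective dimension, sparsity or small correlation length assumptions. Cheng, Sanz-Alonso and Waniorek (2026) obtained time-uniform accuracy for weakly coupled linear blocks, with an ensemble logarithmic in the number of blocks. Calvello et al. (2024) compared the unlocalized EnKF with the Bayes filter for nearly linear models.

On a fixed domain, Stein (1999, 2002) showed that prediction is governed by high frequencies and by nearby observations. Furrer et al. (2006) proved that a sufficiently smooth taper of fixed range preserves the efficiency of kriging with a known covariance. Chen and Sanz-Alonso (2024) estimated precision matrices from polylogarithmically many independent samples by local regression.

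In data assimilation it is known that tapering smooths the spectrum (Buehner and Charron, 2007), and that the rank of the estimated covariance limits the information extracted from dense observations (Hotta and Ota, 2020). Multiscale errors have prompted scale-dependent localization (Buehner and Shlyaeva, 2015) and numerical studies of the localization radius (Ying et al., 2018). We know of no earlier theorem that determines the ensemble size of a localized EnKF as the resolution increases.

This paper gives such a theorem for fully observed periodic fields with power-law Gaussian model noise and smooth Lipschitz dynamics that are local up to transport. We treat the actual interacting ensemble and compare it with the exact posterior mean. Although the tapered covariance is inconsistent, the filter is asymptotically Bayes optimal over any fixed number of cycles if the Fourier tail of the taper is light enough for its range and the ensemble is large enough. Matching lower bounds, for tapers of shrinking range, show that the ensemble must grow polynomially for the Gaspari–Cohn taper and logarithmically for the Gaussian taper. For a band-limited taper it need not grow at all at a given accuracy. Plug-in banding and thresholding do not give such a reduction.

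Section 2 describes the filter and the high resolution limit. Section 3 gives the convergence results and their converses. Section 4 treats imperfect models, and Section 5 concludes. All proofs are in the Supplementary Material (SM) that follows.

## 2 Review on the Ensemble Kalman Filter at High Resolution

Let $s_1,\dots,s_p$, with $p=m^d$, be the regular grid on the unit torus $\mathbb T^d$. Starting from a known $x_0\in\mathbb R^p$, the state and the observations follow

$$x_t=\mathcal M_t(x_{t-1})+w_t,\qquad y_t=x_t+\varepsilon_t, \tag{2.1}$$

where $w_t\sim N_p(0,Q_t)$ and $\varepsilon_t\sim N_p(0,I)$ are all independent. The oracle analysis state is the exact posterior mean $x_t^a=\mathbb E(x_t\mid y_{1:t})$. For a linear model it is given by the Kalman Filter.

Write $\mathcal K(\Sigma)=\Sigma(I+\Sigma)^{-1}$. The EnKF starts from $x^a_{0,j}=x_0$, $j=1,\dots,n$, with $n\ge2$. It uses independent perturbations $w_{t,j}\sim N_p(0,Q_t)$ and $\varepsilon_{t,j}\sim N_p(0,I)$, and repeats three steps.

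- **Step (i).** Forecast $x^f_{t,j}=\mathcal M_t(x^a_{t-1,j})+w_{t,j}$.
- **Step (ii).** Regularize the sample covariance $S_t^f$ of the forecasts (divisor $n-1$) to obtain $\hat\Sigma_t^f$, and put $\hat K_t=\mathcal K(\hat\Sigma^f_t)$.
- **Step (iii).** Update $x^a_{t,j}=x^f_{t,j}+\hat K_t(y_t+\varepsilon_{t,j}-x^f_{t,j})$, and report $\hat x^a_t=n^{-1}\sum_jx^a_{t,j}$.

Let $|\cdot|$ denote the maximum norm on $\mathbb R^d$ and the induced distance on $\mathbb T^d$. The Fourier modes of the grid are indexed by $k\in\mathbb Z^d$ with $|k|\le m/2$. Fix $\alpha>0$, and let $F$ be the circulant matrix with eigenvalues $p(1+|k|)^{-d-2\alpha}$. It is the covariance of a Matérn-type field of smoothness $\alpha$, with variance of order one at each site. The $k^{-5/3}$ and $k^{-3}$ energy spectra correspond to $\alpha=1/3$ and $\alpha=1$. Put

$$\Lambda=p^{1/(d+2\alpha)},\qquad D=\Lambda^d,\qquad\text{so that}\quad p/D=\Lambda^{2\alpha},\quad \lambda_i(F)\asymp(D/i)^{1+2\alpha/d}. \tag{2.2}$$

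Here eigenvalues are in decreasing order. The signal dominates the observation noise up to wavenumber $\Lambda$, and $D$ is the order of the number of such modes.

## 3 Convergence of the Ensemble Kalman Filter

All limits are taken as $p\to\infty$, possibly along a subsequence, with $d$ and $\alpha$ fixed. We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. The relation $u\gg v$ means $u/v\to\infty$. Let $P_\delta$ be the projection onto the frequencies $|k|>\delta\Lambda$, and let $P_\delta^\perp=I-P_\delta$.

A family of $p\times p$ matrices $B$ is called **local** if, uniformly over the family, $\|B\|=O(1)$, $\|B\|_F^2=O(D)$ and

$$\lim_{u\to\infty}\limsup_{p\to\infty}\ \sup_B\ D^{-1}\sum_{|s_i-s_j|>u/\Lambda}B_{ij}^2=0 .$$

In the assumptions below, constants do not depend on $p$, and all bounds and limits are uniform in $t$ and in the states.

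**Assumption 1.** The operator $\mathcal M_t$ is continuously differentiable, with Jacobian $\dot M_t(x)$.

(i) $\|\dot M_t(x)\|\le\ell$, and $\|\{\dot M_t(x)-\dot M_t(x')\}v\|\le C\|x-x'\|\,\|v\|_\infty$ for all $v$.

(ii) The absolute row and column sums of $\dot M_t(x)$ are at most $C$. There is a $C$-Lipschitz map $\Gamma_t$ of $\mathbb T^d$ with the following property. The entries of $\dot M_t(x)$ with $|s_i-\Gamma_t(s_j)|>u/\Lambda$ form a matrix $B'+B''$ for which $\|B'\|^2+\|B''\|_F^2/D\to0$ when first $p\to\infty$ and then $u\to\infty$.

**Assumption 2.** For some $\varepsilon_0>0$, $\varepsilon_0F\le Q_t\le F/\varepsilon_0$. For each $\delta>0$, the family $\{P_\delta Q_tP_\delta\}$ is local.

Assumption 1 allows unstable dynamics, and the transport $\Gamma_t$ may move information over a distance of order one in each cycle. An example is a coordinatewise reaction with bounded first and second derivatives, followed by advection along a bi-Lipschitz flow with linear interpolation. Assumption 2 holds for $F$. More generally, it holds for $F^{1/2}C_tF^{1/2}$ when $C_t$ has eigenvalues in $[\varepsilon_0,1/\varepsilon_0]$ and vanishes beyond distance $O(1/\Lambda)$. Neither stationarity nor decay of the correlations of $Q_t$ is required.

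### 3.1 Consistent estimation of the Kalman Gain by tapering

A **taper** is a continuous even function $\phi$ on $\mathbb R^d$ with $\phi(0)=1$ that decreases faster than every power. For a range $1/b$, set

$$\hat\Sigma^f_t=W\circ S^f_t,\qquad W_{ij}=\sum_{l\in\mathbb Z^d}\phi\{b(s_i-s_j+l)\},\qquad r=\Lambda/b. \tag{3.1}$$

Thus $r$ is the range in units of the resolved length $1/\Lambda$, and a tapering window contains about $r^d$ resolved modes. With $\hat\phi(\omega)=\int\phi(u)e^{-2\pi\mathrm i\omega\cdot u}du$, define the Fourier tail

$$\Omega(u)=\int_{|\omega|\ge u}\ \sup_{|\omega'|\ge|\omega|}|\hat\phi(\omega')|\,d\omega .$$

**Assumption 3.** The taper has the form $\phi(u)=\int\psi(u+v)\psi(v)\,dv$, where $\psi$ is real, bounded and decreases faster than every power, and $\gamma=\int\psi\ne0$.

The condition on the tuning parameters is

$$b\to\infty,\qquad r\to\infty,\qquad n\gg r^d,\qquad \Lambda^{2\alpha}\,\Omega(\delta r)\to0\ \text{ for every }\delta>0. \tag{3.2}$$

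The last requirement controls spectral leakage. The ensemble has total variance of order $p$, mostly at large scales. Tapering moves a fraction of about $\Omega(\delta r)$ of it to frequencies above $\delta\Lambda$, and this amount must be negligible compared with $D$.

Under (3.2) the covariance is not estimated consistently. At $t=1$, for example, $\|W\circ S_1^f\|=O_P(p/b^d)$ while $\|Q_1\|\asymp p$. The next result shows that the gain is consistent nevertheless. It remains accurate on the members from which it was computed, and under a dependent perturbation of the ensemble.

**Proposition 3.1.** *Suppose that $Q$ satisfies Assumption 2, and that Assumption 3 and (3.2) hold. Let $\Sigma_0$ range over a local family of covariance matrices with diagonal entries $O(D/p)$, and put $\Sigma=\Sigma_0+Q$.*

*Let $G_0,G_1,Z$ be random $p\times n$ matrices. The columns of $G_0$ are IID $N_p(0,\Sigma_0)$, those of $G_1$ are IID $N_p(0,Q)$, and $G_1$ is independent of $(G_0,Z)$. Put*

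$$G=G_0+G_1,\qquad X=G+Z,\qquad \Delta=\mathcal K(\Sigma)-\mathcal K\{W\circ(XX^{\rm T}/n)\}.$$

*Then, for large $p$,*

$$n^{-1}\mathbb E\|\Delta G\|_F^2+\mathbb E\|\Delta(I+\Sigma)^{1/2}\|_F^2\le C_0\,n^{-1}\mathbb E\|Z\|_F^2+o(D).$$

*Here $C_0$ depends only on $(d,\alpha,\psi,\varepsilon_0)$. The remainder is uniform over the two families and over $Z$.*

### 3.2 Convergence of the high resolution filter

**Theorem 3.1.** *Suppose that Assumptions 1–3 and (3.2) hold. For every fixed $t\ge1$, the Bayes risk satisfies $\mathbb E\|x_t-x_t^a\|^2\asymp D$, and the EnKF with (3.1) satisfies*

$$\frac{\mathbb E\|\hat x_t^a-x_t\|^2}{\mathbb E\|x_t^a-x_t\|^2}-1=\frac{\mathbb E\|\hat x_t^a-x_t^a\|^2}{\mathbb E\|x_t^a-x_t\|^2}\longrightarrow0. \tag{3.3}$$

*There is $\ell_0>0$, depending only on $(d,\alpha,\psi,\varepsilon_0)$, such that both statements hold uniformly in $t\ge1$ when $\ell\le\ell_0$.*

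The ensemble is not assumed to be independent after the first cycle, and the nonlinearity is not assumed to be weak. Dense observations make the analysis errors small, and the dynamics act almost linearly on small errors.

Call $\phi$ **band-limited** if $\hat\phi$ has compact support. An example is obtained by taking $\hat\psi$ to be a smooth even bump function. For such a taper the leakage requirement in (3.2) is automatic.

**Corollary 3.1.** *Suppose that Assumptions 1–3 hold with a band-limited taper. For every $\epsilon>0$ and $t\ge1$ there are $n$ and $r$, not depending on $p$, such that*

$$\mathbb E\|\hat x_t^a-x_t\|^2\le(1+\epsilon)\,\mathbb E\|x_t^a-x_t\|^2\quad\text{for all large }p.$$

*If $\ell\le\ell_0$, one choice serves for all $t$.*

### 3.3 Necessary ensemble sizes

We say that $\phi$ has **order** $\tau>0$ if two conditions hold. First, $|\hat\phi(\omega)|\le C(1+|\omega|)^{-d-2\tau}$. Second, for some $c>0$ and all large $u$, the set $\{|\omega|\le u:|\hat\phi(\omega)|\ge cu^{-d-2\tau}\}$ contains at least $cu^d$ disjoint cubes of side $c$.

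The Gaspari–Cohn taper has order $3/2$ and satisfies Assumption 3 for $d\le3$. For $d=1$, the trapezoidal taper of Cai et al. (2010) has order $1/2$, but it is not positive semidefinite. These facts are checked at the end of the SM.

The obstructions already appear at $t=1$, where the ensemble is IID. Call a filter **efficient at $Q$** if the following holds when $Q_1=Q$: with probability tending to one $I+\hat\Sigma^f_1$ is invertible, and the conditional mean of $\|\hat x_1^a-x_1^a\|^2$ given the perturbations is $o_P(D)$. This is weaker than (3.3), so the failures below are not caused by rare events.

**Theorem 3.2.**

*(i) Let $W$ be any deterministic symmetric matrix. If the filter with $\hat\Sigma_1^f=W\circ S^f_1$ is efficient at both $F$ and $F+\mathbf 1\mathbf 1^{\rm T}$, then*

$$\sum_i\min\{1,\lambda_i^2(W)\}=o(D).$$

*For $d=1$, this excludes every circular banding that deletes an entry, whatever the ensemble size.*

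*(ii) Let $W$ be given by (3.1), where $b\to\infty$ and $\phi$ is band-limited, Gaussian or of order $\tau$. If the filter is efficient at both $F$ and $F+\mathbf 1\mathbf 1^{\rm T}$, then (3.2) holds.*

*(iii) There is a $Q$ satisfying Assumption 2 at which hard thresholding is efficient only if $n\gg D$. This holds even if the threshold level is chosen from the ensemble.*

Both covariances in (i) and (ii) satisfy Assumption 2. Combining the two theorems and evaluating $\Omega$ gives the following.

**Corollary 3.2.** *Let $\phi$ satisfy Assumption 3 and be of one of the types below, and let $b\to\infty$. Then (3.3) holds for every fixed $t$ and every model satisfying Assumptions 1 and 2 if and only if (3.2) holds. A suitable range exists exactly for the following ensemble sizes.*

| Taper | Required range | Ensemble size |
|---|---|---|
| Order $\tau\le\alpha$ | none exists | none suffices |
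| Order $\tau>\alpha$ | $r\gg\Lambda^{\alpha/\tau}$ | $n\gg D^{\alpha/\tau}$ |
| Gaussian | $r\gg(\log p)^{1/2}$ | $n\gg(\log p)^{d/2}$ |
| Band-limited | $r\to\infty$ | $n\to\infty$, arbitrarily slowly |

For the Gaspari–Cohn taper, the threshold is $D^{2/9}$ under a $k^{-5/3}$ spectrum and $D^{2/3}$ under a $k^{-3}$ spectrum. The requirement $\tau>\alpha$ corresponds to the taper condition of Furrer et al. (2006). The corollary determines its cost when the range shrinks and the covariance is sampled.

## 4 Imperfect Models

Suppose now that Step (i) uses an approximation $\hat{\mathcal M}_t$ of $\mathcal M_t$. The oracle remains the posterior mean under the true model.

**Assumption 4.** The operator $\hat{\mathcal M}_t$ is continuously differentiable and satisfies Assumption 1(i). Uniformly in $t$ and $x$, the error $\xi_t=\hat{\mathcal M}_t-\mathcal M_t$ and its Jacobian satisfy

$$\xi_t(x)^{\rm T}F^{-1}\xi_t(x)\le C_\xi,\qquad \|\dot\xi_t(x)\|_F^2=o(D).$$

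The error must be spatially smooth, but it may be of order one at every site. A wrong constant forcing is allowed. So is the projection of $f(x)$ onto finitely many Fourier modes, where $f$ acts coordinatewise and is bounded together with its first two derivatives.

**Theorem 4.1.** *Under Assumptions 1–4 and (3.2), the conclusions of Theorem 3.1 hold for the EnKF run with $\hat{\mathcal M}_t$. The constant $\ell_0$ now also depends on $C_\xi$.*

The bounds of Wang, Sun and Chen (2025) for imperfect models contain additional terms in the mean and covariance of the model error. Theorem 4.1 identifies errors of order one whose effect is negligible at high resolution, even relative to the vanishing Bayes risk per site.

## 5 Discussion

At high resolution, the gain can be learned from a small ensemble although the covariance cannot. The gain is local, and the large scales only have to be spanned by the ensemble within each window. What limits a taper is the large-scale variance that it moves to the resolved scale. This favours compact support in frequency over compact support in space.

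The results have several limits. The state is observed at every grid point with white errors, and the model noise is Gaussian and nondegenerate. Uniformity in time is proved only for strongly contractive dynamics. The lower bounds concern the estimators as they are plugged into the gain, and do not cover eigenvalue corrections or scale-dependent schemes. The conclusions are asymptotic, and no numerical study is included.

## SUPPLEMENTARY MATERIAL

The coupling with an independent ensemble follows Le Gland et al. (2011). The factorization of a tapered covariance is the modulated ensemble representation of Bishop and Hodyss (2009). The integration by parts in S.3 is the one behind the van Trees inequality (Gill and Levit, 1995).

### S.1 Preliminaries

In S.1–S.3, Assumption 3 and (3.2) hold and $p$ is large.

**Windows.** For $z\in\mathbb T^d$, let $\psi_z$ and $\chi_z$ be the diagonal matrices with entries

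$$\sum_l\psi\{b(s_i-z+l)\}\qquad\text{and}\qquad(1+b|s_i-z|)^{-2q-d},\qquad q=\lceil2\alpha\rceil.$$

The symbol $\int$ means $b^d\int_{\mathbb T^d}dz$. Let $E_k=\operatorname{diag}(e^{2\pi\mathrm ik\cdot s_i})$ and $\nu_k=b^{-d}\hat\phi(k/b)$ for $k\in\mathbb Z^d$. Direct integration and Poisson summation give

$$W\circ S=\int\psi_zS\psi_z=\sum_k\nu_kE_kSE_k^*,\qquad\int\psi_z=\gamma I. \tag{S.1}$$

Moreover $|\psi_z|\le C\chi_z^2$, $\int\chi_z^2\le CI$ and $\operatorname{tr}\chi_z^2\le Cp/b^d$. For large $u$, comparison with an integral gives $\sum_{|k|>ub}|\nu_k|\le C\Omega(u/2)$.

For a $p\times n$ matrix $X$, define the operator $\Phi_X:(c_z)\mapsto n^{-1/2}\int\psi_zXc_z$. Then $\Phi_X\Phi_X^*=W\circ(XX^{\rm T}/n)$ and $\|\Phi_X\|_F^2\le C\|X\|_F^2/n$. Put $\hat A=(I+\Phi_X\Phi_X^*)^{-1}$. For any matrices $H_z$ and $c_z$,

$$\Big\|\int\psi_zH_z\Big\|_F^2\le C\int\|\chi_zH_z\|_F^2,\qquad \Big\|\hat A^{1/2}\int\psi_zXc_z\Big\|_F^2\le n\int\|c_z\|_F^2. \tag{S.2}$$

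The first bound is the Cauchy–Schwarz inequality in each row. The second follows from $\|\hat A^{1/2}\Phi_X\|\le1$.

**A high-pass filter.** Let $\kappa=\lfloor\delta\Lambda/4\rfloor$, and let $\mathcal H_\delta$ be the identity minus a tensor product de la Vallée Poussin filter. It is a symmetric circulant matrix that annihilates the frequencies $|k|\le2\kappa$ and preserves the frequencies $|k|\ge4\kappa$. Its absolute row sums are at most $1+3^d$.

**Standard facts.** For positive semidefinite $\Sigma$ and $\Sigma'$, the difference $\mathcal K(\Sigma)-\mathcal K(\Sigma')$ has norm at most one. By the resolvent identity, its rank and its Frobenius norm are at most those of $\Sigma-\Sigma'$.

We also use two Gaussian facts (Halko et al., 2011, Propositions 10.1–10.3). If $H$ has $n$ IID $N(0,\Sigma)$ columns, with $\|\Sigma\|\le1$ and $\operatorname{tr}\Sigma\le n$, then

$$\mathbb P(\|H\|>4\sqrt n)\le e^{-2n}. \tag{S.3}$$

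If $H$ is a $\rho\times n'$ standard Gaussian matrix with $n'\ge\rho+2$, its pseudoinverse satisfies $\mathbb E\|H^+\|_F^2=\rho/(n'-\rho-1)$.

**Lemma S.1.**

*(a) Sums and products of local families are local. So is $f(B)$, for $B$ symmetric and local and $f$ Lipschitz with $f(0)=0$. The families $P_\delta^\perp$ and $P_\delta F^{1/2}$ are local.*

*(b) If $B$ is local and $M$ satisfies Assumption 1(ii), then $MBM^{\rm T}$ is local.*

*(c) If $B$ is local, then $\|W\circ B-B\|_F^2+\int\|[\psi_z,B]\|_F^2=o(D)$, where $[\cdot,\cdot]$ is the commutator.*

*Proof.* We have $\|[E_k,B]\|_F^2=\sum_{ij}B_{ij}^2|e^{2\pi\mathrm ik\cdot(s_i-s_j)}-1|^2$. The average of the last factor over $|k|\le\eta\Lambda$ is at least one when $|s_i-s_j|\ge1/(\eta\Lambda)$. The factor is small when $|k|\,|s_i-s_j|$ is small. Given the two norm bounds, locality is therefore equivalent to

$$\lim_{\eta\to0}\limsup_p\ \sup_B\sup_{|k|\le\eta\Lambda}D^{-1}\|[E_k,B]\|_F^2=0.$$

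This property passes to sums and products. In an eigenbasis of $B$ one sees that $\|[E_k,f(B)]\|_F\le\operatorname{Lip}(f)\|[E_k,B]\|_F$. For a circulant matrix with eigenvalues $\lambda(l)$, the squared commutator norm is $\sum_l|\lambda(l+k)-\lambda(l)|^2$. For the two families in (a), this is $O(\eta D)$.

For (b), truncate $B$ to $|s_i-s_j|\le u/\Lambda$ and $M$ to $|s_i-\Gamma(s_j)|\le u/\Lambda$. The truncated $M$ has bounded norm, because its absolute row and column sums are bounded. The truncations thus change $MBM^{\rm T}$ by an arbitrarily small multiple of $\sqrt D$ in Frobenius norm when $u$ is large. The truncated product vanishes beyond distance $Cu/\Lambda$.

For (c), the left side equals $\sum_{ij}B_{ij}^2\{(W_{ij}-1)^2+2(W_{ii}-W_{ij})\}$. The bracket is bounded, and it tends to zero uniformly on $|s_i-s_j|\le\sqrt r/\Lambda$. ∎

The next lemma says that the large scales have low rank within each window.

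**Lemma S.2.** *Let $\delta\in(0,1)$, $\theta=\delta^{1/4}$ and $L=P_\delta^\perp F^{1/2}$. For large $p$ and all $z$, the matrix $\chi_zL$ is within squared Frobenius distance $C\theta r^d$ of a matrix of rank at most $C\theta r^d$. The constant $C$ depends only on $(d,\alpha)$.*

*Proof.* Let $g\sim N_p(0,I)$. Then $Lg$ is the restriction to the grid of a stationary Gaussian trigonometric polynomial $v$, which is linear in $g$. Its partial derivatives of order $q$ have variance at most

$$C\sum_{|k|\le\delta\Lambda}(1+|k|)^{2q-d-2\alpha}\le C(\delta\Lambda)^{2q-2\alpha}.$$

Represent $s_i-z$ by $u\in[-1/2,1/2]^d$. If $2^j\le1+b|u|<2^{j+1}$, round each coordinate of $u$ towards zero to a multiple of $4^j/(\theta\Lambda)$, obtaining $u'$. The number of distinct points $u'$ is at most $1+\sum_{j\ge0}(6\cdot2^{-j}\theta r)^d\le C\theta r^d$.

Replace $v(s_i)$ by the Taylor polynomial of $v$ of degree $q-1$ about $z+u'$. This defines a linear map of $g$ of rank at most $C\theta r^d$. Its mean square error at $s_i$ is at most

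$$C\{4^j/(\theta\Lambda)\}^{2q}(\delta\Lambda)^{2q-2\alpha}\le C\theta\,(D/p)(1+b|u|)^{4q}.$$

Multiplying by the $i$th entry of $\chi_z^2$ and summing over $i$ gives $C\theta D/b^d=C\theta r^d$. ∎

### S.2 Proof of Proposition 3.1

Write $\langle H\rangle^2=n^{-1}\mathbb E\|H\|_F^2$, and assume $\langle Z\rangle<\infty$. Put $A=(I+\Sigma)^{-1}$, so that $\Delta=\hat A-A$. Fix $\delta\in(0,1)$, and let $\theta$ and $L$ be as in Lemma S.2.

Call a quantity **small** if it is at most

$$C_0\langle Z\rangle^2+C\theta D+o(D),$$

where $C_0$ depends only on $(d,\alpha,\psi,\varepsilon_0)$ and $C$ does not depend on $\delta$. The $o$ and $O$ terms may depend on $\delta$, but not on $Z$. It suffices to show that the left side of the proposition is small, since $\delta$ may then tend to zero slowly.

With $P=P_\delta$, decompose

$$X=Y+B+Z',\qquad Y=PG,\qquad B=P^\perp G_1=L\Xi,\qquad Z'=Z+P^\perp G_0,$$

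where $\Xi=F^{-1/2}G_1$. The columns of $\Xi$ have covariance at most $I/\varepsilon_0$. Also $\langle B\rangle^2\le Cp$, and $\langle Z'\rangle^2$ is small. Put

$$\Sigma_Y=P\Sigma P,\qquad N=(I+\Sigma_Y)^{-1/2}P,\qquad V=NY,\qquad U=NV,\qquad T=\Sigma_YN.$$

Then $Y=U+TV$. By Lemma S.1, the matrices $\Sigma_Y$, $I-N$ and $T$ are local.

Since $Y=PG_1+G_0-P^\perp G_0$, the entries of $Y$ have variance $O(D/p)$. The column covariances of $V$ and $U$ are bounded by both $I$ and $\Sigma_Y$. For any such Gaussian matrix $H$, the variable $\|\chi_zH\|_F^2/n$ is $O(r^d)$ in every fixed $L^j$ norm. We repeatedly use $b^dr^{2d}/n=o(D)$ and $b^dr^{2d}e^{-cn}=o(D)$.

**Step 1: $\mathbb E\|\Delta\|_F^2$ is small.** The map $\Phi\mapsto(I+\Phi\Phi^*)^{-1}$ is 2-Lipschitz in Frobenius norm. This follows from the resolvent identity and $\Phi'\Phi'^*-\Phi\Phi^*=\Phi(\Phi'-\Phi)^*+(\Phi'-\Phi)\Phi'^*$. A change of $\Phi$ of rank $\rho$ changes the value by at most $\sqrt{2\rho}$.

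Write $\Phi_X=\Phi_Y+\Phi_{Z'}+P_{2\delta}\Phi_B+P_{2\delta}^\perp\Phi_B$, and note that $\Sigma-\Sigma_Y$ has rank at most $2\operatorname{rank}P^\perp$. Then

$$\|\Delta\|_F\le2\|\Phi_{Z'}\|_F+2\|P_{2\delta}\Phi_B\|_F+C(\delta^dD)^{1/2}+\|W\circ(YY^{\rm T}/n)-\Sigma_Y\|_F.$$

As $P_{2\delta}E_kB=0$ for $|k|\le\delta\Lambda$, (S.1) gives $\mathbb E\|P_{2\delta}\Phi_B\|_F^2\le Cp\,\Omega(\delta r/2)=o(D)$. The last term has squared bias $o(D)$ by Lemma S.1(c). Its variance is $O\{\|W\|_F^2D^2/(p^2n)\}=O(Dr^d/n)=o(D)$.

**Step 2: regression of the large scales on the ensemble.** Enlarge the probability space so that $G_1=G_1'+\sqrt{\varepsilon_0}F^{1/2}H$, where $H$ is standard Gaussian and independent of $(G_1',G_0,Z)$.

Fix $z$; all choices below are made measurably. Let $O_1\mathsf SO_2^{\rm T}$ be the leading part of the singular value decomposition of $\chi_zL$, of the rank $\rho\le C\theta r^d$ given by Lemma S.2. With $\Pi_z=O_2O_2^{\rm T}$,

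$$\int\|\chi_zL(I-\Pi_z)\|_F^2\le C\theta D. \tag{S.4}$$

Since $F^{1/2}O_2=LO_2$, the matrix $H_z=O_2^{\rm T}H$ is independent of $X'=X-\sqrt{\varepsilon_0}LO_2H_z$. Choose an $n\times(n-\rho)$ matrix $O_3$ with orthonormal columns, depending only on $X'$, such that $O_1^{\rm T}\chi_zX'O_3=0$. Set

$$R_z=\varepsilon_0^{-1/2}O_3(H_zO_3)^+O_2^{\rm T},\qquad J_z=(I-O_1O_1^{\rm T})\chi_zX'R_z.$$

Then $R_z=R_z\Pi_z$, $J_z=J_z\Pi_z$ and

$$\chi_z(L-XR_z)=\chi_zL(I-\Pi_z)-J_z. \tag{S.5}$$

Rotational invariance and the pseudoinverse formula give

$$\mathbb E(R_zR_z^{\rm T}\mid X')=\frac{\rho\,O_3O_3^{\rm T}}{\varepsilon_0(n-\rho)(n-2\rho-1)}\le\frac{C\rho}{n^2}I.$$

Furthermore,

$$(I-O_1O_1^{\rm T})\chi_zX'=\chi_zL(I-\Pi_z)\Xi+(I-O_1O_1^{\rm T})\chi_z(Y+Z').$$

Consequently

$$n\,\mathbb E\!\int\|R_z\|_F^2\le C\theta D,\qquad \mathbb E\!\int\|J_z\|_F^2\le\frac{Cr^d}{n}\{O(D)+\langle Z'\rangle^2\}, \tag{S.6}$$

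and both quantities are small.

By (S.1), $\gamma L=\int\psi_zXR_z+\int\psi_z(L-XR_z)$. Hence (S.2) and (S.4)–(S.6) show that

$$\mathbb E\|\hat A^{1/2}L\|_F^2\ \text{ is small.} \tag{S.7}$$

**Step 3: reduction to the small scales.** Let $(G_0^\sharp,G_1^\sharp)$ be either $(G_0,G_1)$ itself or a copy independent of everything else. Define $G^\sharp,Y^\sharp,B^\sharp,V^\sharp,U^\sharp$ accordingly. In the second case $\langle\Delta G^\sharp\rangle^2=\mathbb E\|\Delta\Sigma^{1/2}\|_F^2$. In view of Step 1, it remains to show that $\langle\Delta G^\sharp\rangle^2$ is small in both cases. We have

$$\Delta G^\sharp=(\hat AY^\sharp-U^\sharp)+(U^\sharp-AG^\sharp)+\hat AB^\sharp+\hat AP^\perp G_0^\sharp.$$

The last term contributes at most $C\delta^dD$.

For a vector $g$, the vector $N^2g$ is the projection of $Ag$ onto the range of $P$ in the inner product defined by $I+\Sigma$. Hence $\|Ag-N^2g\|^2\le g^{\rm T}(A-N^2)g$. It follows that

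$$\langle U^\sharp-AG^\sharp\rangle^2\le\operatorname{tr}\mathcal K(\Sigma)-\operatorname{tr}\mathcal K(\Sigma_Y)\le C\delta^dD.$$

Let $\hat A_{(j)}$ be computed from $X$ with column $j$ deleted. Then $\hat A^2\le\hat A\le2\hat A_{(j)}$, and $\hat A_{(j)}$ is independent of column $j$ of $B^\sharp$. That column has covariance at most $L^2/\varepsilon_0$. Applying (S.7) with $n-1$ columns shows that $\langle\hat AB^\sharp\rangle^2$ is small.

Only $\hat AY^\sharp-U^\sharp$ is left.

**Step 4: an approximate solution.** Since $Z$ may concentrate where the Gaussian matrices are unusually large, we first truncate. Partition $\mathbb T^d$ into $\lceil b\rceil^d$ equal cubes. Set to zero each corresponding row block of $U^\sharp$ whose norm exceeds $4\sqrt n$, and then apply $\mathcal H_\delta$. Call the result $U'$.

The matrix $U'$ has no frequencies $|k|\le2\kappa$. As $\mathcal H_\delta$ is a combination of translations with bounded total weight,

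$$\sup_z\|\chi_zU'\|\le C\sqrt n\quad\text{surely}, \tag{S.8}$$

where $C$ depends only on $(d,\alpha)$. Also $\mathcal H_\delta U^\sharp=U^\sharp$. By (S.3) and the Hölder and Minkowski inequalities, each entry of $U'-U^\sharp$ has $L^4$ norm $O\{(D/p)^{1/2}e^{-n/4}\}$. In particular, $\langle U'-U^\sharp\rangle^2=o(D)$.

Let $\iota_z$ be the indicator that $\|\chi_zV\|$, $\|\chi_zV^\sharp\|$ and $\sqrt{\varepsilon_0}\|\Pi_z\Xi\|$ are all at most $4\sqrt n$. By (S.3), $\mathbb P(\iota_z=0)\le3e^{-2n}$. Define the $n\times n$ matrices

$$c_z^0=V^{\rm T}\psi_zV^\sharp/n,\qquad c_z^1=\iota_zc_z^0,\qquad c_z=(I-R_z\Xi)c_z^1.$$

Then $\|c_z^1\|$ is bounded by a constant depending only on $(d,\alpha,\psi)$. Moreover,

$$\hat AY^\sharp-U'=\hat A\Big(Y^\sharp-U'-\int\psi_zXc_z\Big)+\hat A\int\psi_zX\big(c_z-X^{\rm T}\psi_zU'/n\big).$$

By (S.2), it suffices to show that the following two quantities are small:

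$$\mathrm I=\Big\langle Y^\sharp-U^\sharp-\int\psi_zXc_z\Big\rangle^2,\qquad \mathrm{II}=\mathbb E\int\|c_z-X^{\rm T}\psi_zU'/n\|_F^2.$$

**Step 5: the quantity I.** We have $Xc_z=Yc_z^1+Z'c_z^1+(L-XR_z)\Xi c_z^1$. By (S.2), the second term contributes at most $C_0\langle Z'\rangle^2$. By (S.4), (S.5) and the bound on $\|\Pi_z\Xi\|$, the third contributes at most $C\theta D+C_0\mathbb E\int\|J_z\|_F^2$. Both contributions are small.

With $\hat T=YV^{\rm T}/n$, what remains is

$$TV^\sharp-\int\psi_zYc_z^1=(T-W\circ T)V^\sharp+\int(1-\iota_z)\psi_zT\psi_zV^\sharp-\int\iota_z\psi_z(\hat T-T)\psi_zV^\sharp.$$

The first term contributes $o(D)$ by Lemma S.1(c). The second contributes $O(De^{-n})$ by (S.2) and the Cauchy–Schwarz inequality. The entries of $\hat T-T$ are centred, with variance $O\{D^2/(p^2n)\}$. The third term therefore contributes at most

$$C\,\mathbb E\int\|\chi_z(\hat T-T)\chi_z\|_F^2=O(b^dr^{2d}/n)=o(D).$$

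**Step 6: the quantity II.** By (S.6), $\mathbb E\int\|c_z-c_z^1\|_F^2\le C\theta D$. Also $\mathbb E\int\|c_z^1-c_z^0\|_F^2=O(b^dr^{2d}e^{-n})=o(D)$.

Let $\tilde B$ be the part of $B$ with frequencies $|k|\le\kappa$, and put $\tilde Y=Y+B-\tilde B$. Then $N\tilde Y=V$. The column covariance of $\tilde Y$ has norm $O(1)$ and diagonal $O(D/p)$. We can write

$$X^{\rm T}\psi_zU'-nc_z^0=Z'^{\rm T}\psi_zU'+\tilde Y^{\rm T}\psi_z(U'-U^\sharp)+\tilde Y^{\rm T}[\psi_z,N]V^\sharp+\tilde B^{\rm T}\psi_zU'.$$

Apply $n^{-2}\mathbb E\int\|\cdot\|_F^2$ to each of the four terms.

The first gives at most $C_0\langle Z'\rangle^2$ by (S.8). The second gives $O(b^dr^{2d}e^{-n/2})=o(D)$.

The entries of the third are bilinear forms in jointly Gaussian vectors, with variance $O(\|[\psi_z,N]\|_F^2)$. The off-diagonal entries are centred. The matrix equals $\tilde Y^{\rm T}\psi_zU^\sharp-V^{\rm T}\psi_zV^\sharp$, so its diagonal entries have mean $O(r^d)$. By Lemma S.1(c), this term gives

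$$O\Big(\int\|[\psi_z,N]\|_F^2+b^dr^{2d}/n\Big)=o(D).$$

For the fourth, (S.1) gives

$$\int\|\tilde B^{\rm T}\psi_zU'\|_F^2=\sum_k\nu_k\beta_k,\qquad\beta_k=\|\tilde B^{\rm T}E_kU'\|_F^2,$$

and $\beta_k=0$ for $|k|\le\kappa$. For any $k_0$, the same identity and (S.8) give

$$\sum_k\nu_k\beta_{k_0+k}=\int\|\tilde B^{\rm T}E_{k_0}\psi_zU'\|_F^2\le Cn\|\tilde B\|_F^2.$$

Since $\hat\phi\ge0$ is continuous and $\hat\phi(0)=\gamma^2>0$, we have $\nu_k\ge cb^{-d}$ for $|k|\le cb$. The sum of $\beta_k$ over any cube of side $\lfloor cb\rfloor$ is thus at most $Cb^dn\|\tilde B\|_F^2$. Covering $\{|k|>\kappa\}$ by disjoint cubes of this kind yields

$$\sum_k\nu_k\beta_k\le Cn\,\Omega\{\kappa/(2b)\}\,\|\tilde B\|_F^2.$$

The fourth term therefore gives at most $Cp\,\Omega(\delta r/9)=o(D)$. ∎

### S.3 Proofs of Theorems 3.1 and 4.1 and Corollary 3.1

Theorem 3.1 is the case $\xi_t=0$ of Theorem 4.1. Fix $h\ge1$ and $t_0\ge0$, and consider $t_0<t\le t_0+h$. The $O$ and $o$ terms may depend on $h$, but not on $t_0$.

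**Step 1: a reference path.** Let $\Pi_t$ project onto the $\lceil\sqrt D\rceil$ leading eigenvectors of $Q_t$. Put $w_t^\circ=\Pi_tw_t$ and $w_t^\perp=w_t-w_t^\circ$. Let $\mathcal R$ be the $\sigma$-field generated by all variables up to time $t_0$ and by these $w^\circ_t$. Starting from $x^\circ_{t_0}=x_{t_0}$ and $K_{t_0}=0$, define the $\mathcal R$-measurable quantities

$$x_t^\circ=\mathcal M_t(x^\circ_{t-1})+w_t^\circ,\qquad M_t=\dot M_t(x^\circ_{t-1}),$$

$$\Sigma_t=M_tK_{t-1}M_t^{\rm T}+Q_t,\qquad K_t=\mathcal K(\Sigma_t)=I-A_t.$$

In this linear model, $K_t$ is both the gain and the analysis covariance. By (2.2) and the Lipschitz bound,

$$(\mathbb E\|x_t-x_t^\circ\|^4)^{1/2}=O(pD^{-\alpha/d})=o(p/\log p). \tag{S.9}$$

We claim that $K_t$ and $M_tK_{t-1}M_t^{\rm T}$ are local, with diagonal $O(D/p)$, uniformly over all reference paths. Suppose this holds for $K_{t-1}$. It then holds for $M_tK_{t-1}M_t^{\rm T}$, by Lemma S.1(b) and the row sum bound. For every $\delta$, the matrix $\mathcal K(P_\delta\Sigma_tP_\delta)$ is local and lies within squared Frobenius distance $C\delta^dD$ of $K_t$. Hence $K_t$ is local.

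For the diagonal, compare the optimal gain with the gain $I-\mathcal H$, where $\mathcal H=\mathcal H_{1/2}$. This gives $K_t\le\mathcal H\Sigma_t\mathcal H+(I-\mathcal H)^2$. The right side has diagonal $O(D/p)$, because $\mathcal H$ has bounded row sums and $Q_t\le F/\varepsilon_0$. The claim follows by induction.

We shall also use that a centred Gaussian vector $u$ with coordinate variances $O(D/p)$ satisfies

$$(\mathbb E\|u\|_\infty^4)^{1/2}=O(D\log p/p). \tag{S.10}$$

**Step 2: comparison variables.** Let $\tilde w_t^\circ$ be an independent copy of $w_t^\circ$. Put $w_{t,0}=\tilde w_t^\circ+w_t^\perp$ and $\varepsilon_{t,0}=-\varepsilon_t$. For $j=0,\dots,n$, start from $g^a_{t_0,j}=0$ and set

$$g^f_{t,j}=M_tg^a_{t-1,j}+w_{t,j},\qquad g^a_{t,j}=A_tg^f_{t,j}+K_t\varepsilon_{t,j}.$$

Given $\mathcal R$, these are IID over $j$ and Gaussian, with covariances $\Sigma_t$ and $K_t$. Define

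$$e_{t,j}=x^a_{t,j}-x_t-(g^a_{t,j}-g^a_{t,0}),\qquad a_t^2=n^{-1}\sum_{j=1}^n\mathbb E\|e_{t,j}\|^2.$$

**Step 3: $g^a_{t,0}$ is nearly a posterior score.** Let $\mathcal Y_t$ be generated by $\mathcal R$, $y_{1:t}$ and the ensemble perturbations at all times. We construct a vector $\eta_t$ and a matrix $\mathcal E_t$ such that

$$\mathbb E(\eta_t\mid\mathcal Y_t)=0,\qquad \mathbb E(x_t\eta_t^{\rm T}\mid\mathcal Y_t)=K_t+\mathcal E_t,\qquad \mathbb E\|\eta_t-g^a_{t,0}\|^2+\mathbb E\|\mathcal E_t\|_F^2=o(D). \tag{S.11}$$

Stack the times $t_0+1,\dots,t$. In this step, symbols without a time index denote stacked vectors or block diagonal matrices. Let $\mathcal S$ and $\mathcal S^\circ$ have the subdiagonal blocks $\dot M_s(x_{s-1})$ and $M_s$, respectively. The Jacobian of $x$ with respect to $w$ is $\mathcal J=(I-\mathcal S)^{-1}$, and $\|\mathcal J\|=O(1)$.

The smoothing covariance of the linear model is

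$$\mathcal C=\{(I-\mathcal S^\circ)^{\rm T}Q^{-1}(I-\mathcal S^\circ)+I\}^{-1}\le I.$$

Let $\mathcal C_t$ be its last block column, whose last block is $K_t$. Put $\Theta=(I-\mathcal S^\circ)\mathcal C_t$ and $\Theta^\perp=(I-\Pi)\Theta$. Since $g^a_{t,0}$ is the Kalman Filter error in the linear model,

$$g^a_{t,0}=\Theta^{\rm T}Q^{-1}(\tilde w^\circ+w^\perp)-\mathcal C_t^{\rm T}\varepsilon.$$

Define $\eta_t=(\Theta^\perp)^{\rm T}(Q^{-1}w^\perp-\mathcal J^{\rm T}\varepsilon)$. Given $\mathcal Y_t$, the density of $w^\perp$ on the range of $I-\Pi$ is proportional to

$$\exp\{-(w^\perp)^{\rm T}Q^{-1}w^\perp/2-\|y-x\|^2/2\}.$$

The vector $\eta_t$ is minus its logarithmic derivative along the columns of $\Theta^\perp$. The state is a Lipschitz $C^1$ function of $w^\perp$, so we may integrate by parts. This gives the two identities in (S.11), where $\mathcal E_t$ is the conditional mean of the last block of

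$$\mathcal J\Theta^\perp-\mathcal C_t=\mathcal J(\mathcal S-\mathcal S^\circ)\mathcal C_t-\mathcal J\Pi\Theta.$$

The last matrix has squared Frobenius norm $O(\sqrt D)$. Next, $\mathcal C_t\mathcal C_t^{\rm T}\le\mathcal C^2\le\mathcal C$, and the diagonal blocks of $\mathcal C$ are bounded by the $K_s$. Apply Assumption 1(i) to an auxiliary vector $u\sim N(0,\mathcal C_t\mathcal C_t^{\rm T})$, and use (S.9) and (S.10). This gives $\mathbb E\|(\mathcal S-\mathcal S^\circ)\mathcal C_t\|_F^2=o(D)$. Hence $\mathbb E\|\mathcal J\Theta^\perp-\mathcal C_t\|_F^2=o(D)$.

Finally,

$$g^a_{t,0}-\eta_t=\Theta^{\rm T}Q^{-1}\tilde w^\circ+(\mathcal J\Theta^\perp-\mathcal C_t)^{\rm T}\varepsilon.$$

The first term has mean square $O(\sqrt D)$ by (2.2). The second has mean square $o(D)$, because $\varepsilon$ is independent of its coefficient. This proves (S.11).

The average of $g^a_{t,1},\dots,g^a_{t,n}$ has mean square $O(D/n)$. Therefore

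$$(\mathbb E\|x_t-\hat x^a_t-\eta_t\|^2)^{1/2}\le a_t+o(\sqrt D). \tag{S.12}$$

**Step 4: the error recursion.** Put $u_j=g^a_{t-1,j}-g^a_{t-1,0}$ and

$$z_j=\hat{\mathcal M}_t(x^a_{t-1,j})-\hat{\mathcal M}_t(x_{t-1})-M_tu_j,\qquad\mu=\xi_t(x_{t-1})+\tilde w_t^\circ-w_t^\circ.$$

Then $x^f_{t,j}-x_t=g^f_{t,j}-g^f_{t,0}+z_j+\mu$. By Assumption 4,

$$\|z_j\|\le\ell\|e_{t-1,j}\|+C(\|x_{t-1}-x^\circ_{t-1}\|+\|u_j\|)\|u_j\|_\infty+\|\dot\xi_t(x^\circ_{t-1})u_j\|.$$

Given $\mathcal R$, the vector $u_j$ has covariance $2K_{t-1}\le2I$. With (S.9) and (S.10), this gives

$$\Big(n^{-1}\sum_j\mathbb E\|z_j\|^2\Big)^{1/2}\le\ell a_{t-1}+o(\sqrt D).$$

Let $O$ be an $n\times(n-1)$ matrix with orthonormal columns orthogonal to $\mathbf 1$, and let brackets denote the matrix with columns indexed by $j=1,\dots,n$. Conditionally on $\mathcal R$, apply Proposition 3.1 with $n-1$ columns and

$$G_0=M_t[g^a_{t-1,j}]O,\qquad G_1=[w_{t,j}]O,\qquad Z=[z_j]O.$$

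Then $S_t^f=XX^{\rm T}/(n-1)$ and $\Delta=K_t-\hat K_t$. With bars denoting averages over $j\ge1$, we obtain

$$n^{-1}\sum_j\mathbb E\|\Delta(g^f_{t,j}-\bar g^f_t)\|^2+\mathbb E\|\Delta(I+\Sigma_t)^{1/2}\|_F^2\le\sigma_t^2:=4C_0\ell^2a_{t-1}^2+o(D). \tag{S.13}$$

The update step gives

$$e_{t,j}=(I-\hat K_t)z_j+A_t\mu+\Delta\mu+\Delta(g^f_{t,j}-g^f_{t,0})-\Delta(\varepsilon_t+\varepsilon_{t,j}).$$

Here $\|I-\hat K_t\|\le1$. We bound the remaining terms in mean square.

- The term $A_t\mu$ contributes at most $\mathbb E\mu^{\rm T}Q_t^{-1}\mu=O(\sqrt D)$.
- We have $\|\Delta\xi_t(x_{t-1})\|^2\le C_\xi\|\Delta F^{1/2}\|_F^2$, whose mean is at most $C_\xi\sigma_t^2/\varepsilon_0$.
- Each of $w_t^\circ$, $\tilde w_t^\circ$, $w_{t,0}$, $\bar w_t$, $\varepsilon_t$ and $\varepsilon_{t,j}$ is independent of $\Delta$ and has covariance at most $I+Q_t$. Its product with $\Delta$ contributes at most $\sigma_t^2$.
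- The term $\Delta(g^f_{t,j}-\bar g_t^f)$ is covered by (S.13), and $\Delta M_t\bar g^a_{t-1}$ contributes $O(D/n)$.

There remains $Hg^a_{t-1,0}$, where $H=\Delta M_t$. It vanishes if $t=t_0+1$. Otherwise its two factors are dependent. However, $H$ is $\mathcal Y_{t-1}$-measurable, with $\|H\|\le\ell$ and $\mathbb E\|H\|_F^2\le\ell^2\sigma_t^2$. Put $v=x_{t-1}-\hat x^a_{t-1}$ and $\eta=\eta_{t-1}$. Since $\|H\eta\|^2\le2(Hv)^{\rm T}H\eta+\|H(v-\eta)\|^2$, (S.11) and (S.12) give

$$\mathbb E\|H\eta\|^2\le2\,\mathbb E\operatorname{tr}\{H^{\rm T}H(K_{t-1}+\mathcal E_{t-1})\}+\ell^2\mathbb E\|v-\eta\|^2\le3\ell^2\sigma_t^2+2\ell^2a_{t-1}^2+o(D).$$

Also $\mathbb E\|H(\eta-g^a_{t-1,0})\|^2=o(D)$. Collecting all terms,

$$a_t\le C_1\ell(1+\ell)\,a_{t-1}+o(\sqrt D), \tag{S.14}$$

where $C_1$ depends only on $(d,\alpha,\psi,\varepsilon_0,C_\xi)$.

**Step 5: conclusion.** Given $y_{1:t}$ and the perturbations, the conditional mean of $x_t-\hat x_t^a-\eta_t$ is $x_t^a-\hat x_t^a$. Thus (S.12) implies

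$$(\mathbb E\|\hat x_t^a-x_t^a\|^2)^{1/2}\le a_t+o(\sqrt D). \tag{S.15}$$

The Bayes risk is at least the risk when $x_{t-1}$ is known, which is $\operatorname{tr}\mathcal K(Q_t)\ge cD$. By (S.11) and (S.12), it is $O(D+a_t^2)$.

For fixed $t$, take $t_0=0$ and $h=t$. Then $a_0=0$, and (S.14) gives $a_t=o(\sqrt D)$. The equality in (3.3) is the orthogonality property of the posterior mean. This proves the first assertion.

Now choose $\ell_0$ with $C_1\ell_0(1+\ell_0)\le1/2$, and let $m_t^2=n^{-1}\sum_j\mathbb E\|x^a_{t,j}-x_t\|^2$. Note that $a_{t_0}=m_{t_0}$. Taking $h=1$ and $t_0=t-1$ gives $m_t\le m_{t-1}/2+C\sqrt D$. Hence $\sup_tm_t\le2C\sqrt D$.

For any $h$, taking $t_0=\max(t-h,0)$ now gives $a_t\le2^{1-h}C\sqrt D+o(\sqrt D)$, uniformly in $t$. Insert this in (S.15), and let first $p\to\infty$ and then $h\to\infty$. This proves the uniform assertion.

If Corollary 3.1 failed, then for each $j\ge2$ it would fail with $r=j$ and $n=j^{d+1}$ at arbitrarily large $p$. Choose an increasing sequence of such $p_j$ with $\Lambda\ge j^2$. Along this sequence (3.2) holds, which contradicts Theorem 3.1. ∎

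### S.4 Proof of Theorem 3.2

For a matrix $B$ with singular values $\sigma_i(B)$, put

$$\mathcal N(B)=\sum_i\min\{1,\sigma_i^2(B)\}=\min_{B'}\{\operatorname{rank}B'+\|B-B'\|_F^2\}.$$

Then $\mathcal N(B_1+B_2)\le2\mathcal N(B_1)+2\mathcal N(B_2)$, and $\mathcal N$ does not increase when we pass to a submatrix. Write $\hat\Sigma=\hat\Sigma_1^f$. We first show that efficiency at $Q$ implies

$$\mathcal N(\hat\Sigma-Q)=o_P(D). \tag{S.16}$$

Let $\hat A=(I+\hat\Sigma)^{-1}$ and $A=(I+Q)^{-1}$. The innovation $y_1-\mathcal M_1(x_0)$ is centred, has covariance at least $I$, and is independent of the perturbations. Efficiency therefore gives $\|\hat A-A\|_F^2=o_P(D)$.

For $T\ge2$, the matrix $A$ has at most $CT^{-d/(d+2\alpha)}D$ eigenvalues below $1/T$. By the Hoffman–Wielandt inequality, the number of eigenvalues of $\hat A$ of modulus below $1/(2T)$ exceeds this by at most $4T^2\|\hat A-A\|_F^2$. Remove both eigenspaces from the outer factors of $\hat\Sigma-Q=\hat A^{-1}(A-\hat A)A^{-1}$. This gives

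$$\mathcal N(\hat\Sigma-Q)\le CT^{-d/(d+2\alpha)}D+CT^4\|\hat A-A\|_F^2.$$

Since $T$ is arbitrary, (S.16) follows.

Below, $X$ has $n-1$ IID $N_p(0,F)$ columns, $g\sim N_{n-1}(0,I)$ is independent of $X$, and $\zeta=\|g\|^2/(n-1)$. The Paley–Zygmund inequality gives $\mathbb P(\zeta\ge1/2)\ge1/12$.

**Part (i).** Let $S(a)=(X+a\mathbf 1g^{\rm T})(X+a\mathbf 1g^{\rm T})^{\rm T}/(n-1)$. It has the law of the sample covariance under $F+a^2\mathbf 1\mathbf 1^{\rm T}$. Its second difference isolates the taper:

$$W\circ\{S(1)+S(-1)-2S(0)\}=2\zeta W.$$

Applying (S.16) three times gives $\mathcal N(2\zeta W-2\mathbf 1\mathbf 1^{\rm T})=o_P(D)$. As $W$ is deterministic, $\mathcal N(W)=o(D)$.

A circular band is $W=\sum_{|j|\le k}J^j$, where $J$ is the cyclic shift. It deletes an entry when $2k+1<p$. Then $(I-J)W=J^{-k}-J^{k+1}$ has norm at most 2 and squared Frobenius norm $2p$. Hence $\mathcal N(W)\ge p/8\gg D$.

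**Part (ii).** First consider the range. Sites at mutual distance at least $C/b$, with $C$ large, give a principal submatrix of $W$ with diagonal tending to one and off-diagonal absolute row sums at most $1/4$. Thus $\mathcal N(W)\ge c\min(b^d,p)$, and part (i) forces $r\to\infty$.

Next consider leakage. The eigenvalue of $W$ at frequency $k$ is $pb^{-d}\sum_l\hat\phi\{(k+ml)/b\}$.

- Suppose $\phi$ has order $\tau$. For $|k|\le\Lambda$, the terms with $l\ne0$ sum to $o(r^{-d-2\tau})$, since $m\gg\Lambda$. As $b\to\infty$, at least $cD$ of these frequencies have $|\hat\phi(k/b)|\ge cr^{-d-2\tau}$. Their eigenvalues have modulus at least $c\Lambda^{2\alpha}r^{-2\tau}$. Part (i) forces $\Lambda^{2\alpha}r^{-2\tau}\to0$, which gives the last requirement of (3.2). Since $r\le\Lambda$, it also forces $\tau>\alpha$.
- Suppose $\phi$ is Gaussian. The eigenvalues with $|k|\le\delta\Lambda$ are at least $c\Lambda^{2\alpha}e^{-C\delta^2r^2}$. If $r^2=O(\log p)$ along a subsequence, they exceed one for a small fixed $\delta$, contradicting part (i). Hence $r^2\gg\log p$, which gives the last requirement.
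- If $\phi$ is band-limited, the last requirement follows from $r\to\infty$.

In all three cases we now also know that $\Omega(u)=o(u^{-2\alpha})$.

Finally, suppose that $n=O(r^d)$ along a subsequence, and take $Q=F$. The Fourier expansion in (S.1) holds without positivity. Thus $\hat\Sigma\le\Phi\Phi^*$, where $\Phi$ has the columns $\{|\nu_k|/(n-1)\}^{1/2}E_kX_j$.

Fix a large $T$. In these columns, keep $E_kP_1^\perp X_j$ for $|k|\le\Lambda$, and keep $E_kP_1X_j$ for $|k|\le Tb$. The retained part has rank at most $\rho=\lceil CT^dD\rceil$. The remainder has expected squared Frobenius norm at most

$$Cp\,\Omega(r/2)+CD\,\Omega(T/2).$$

So, with probability at least $1/2$,

$$\lambda_{2\rho}(\hat\Sigma)\le CT^{-d}\Omega(T/2)+o(1),\qquad\text{whereas}\qquad\lambda_{3\rho}(F)\ge cT^{-d-2\alpha}.$$

For $T$ large enough, Weyl's inequality bounds $\lambda_{\rho+1}(F-\hat\Sigma)$ below by a positive constant. This contradicts (S.16), and hence $n\gg r^d$.

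**Part (iii).** Let $v_i=2+\cos(2\pi s_{i,1})$ and $Q=F+a^2vv^{\rm T}$, where $a$ is a constant. This $Q$ satisfies Assumption 2. Its sample covariance $S$ can be realized from $X+avg^{\rm T}$.

A vector $x\sim N_p(0,F)$ satisfies $\mathbb E(x_i-x_j)^2\le C|s_i-s_j|^{\min(\alpha,1)}$. Dudley's entropy bound gives $\mathbb E\|x\|_\infty^2\le C$. With probability at least $1/24$, therefore, $\zeta\ge1/2$ and every row of $X$ has squared norm at most $2C(n-1)$. If $a$ is large enough, then on this event

$$|S_{ij}/(a^2\zeta)-v_iv_j|<1\quad\text{for all }i,j.$$

Fix cubes $I_1\subset\{v\le2\}$ and $I_2\subset\{v\ge2.7\}$. The entries of $S$ have modulus below $5a^2\zeta$ on $I_1\times I_1$ and exceed $6a^2\zeta$ on $I_2\times I_2$. Every threshold level thus either annihilates the first block or leaves the second unchanged. For one of the two cubes, say $I_*$, the block of $\hat\Sigma$ has rank less than $n$.

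Let $F_*$ be the corresponding block of $F$. The grid is covered by a fixed number $l$ of translates of $I_*$. Splitting the rows of $F^{1/2}$ accordingly and applying Weyl's inequality gives $\lambda_i(F_*)\ge l^{-2}\lambda_{li}(F)$ for $li\le p$. Since $Q\ge F$,

$$\mathcal N(\hat\Sigma-Q)\ge\sum_{n<i\le p/l}\min\{1,c(D/i)^{2+4\alpha/d}\}.$$

If $n=O(D)$ along a subsequence, the right side is at least $cD$, which contradicts (S.16). ∎

**The examples in Section 3.3.** The trapezoid $2(1-|u|)_+-(1-2|u|)_+$ has Fourier transform $2\{\sin^2(\pi\omega)-\sin^2(\pi\omega/2)\}/(\pi\omega)^2$. It therefore has order $1/2$.

For $d=3$, the Gaspari–Cohn taper is the self-convolution of a cone. The transform of the cone is proportional to $\varrho^{-4}(2-2\cos\varrho-\varrho\sin\varrho)$, where $\varrho$ is proportional to $\|\omega\|$. This gives Assumption 3 and order $3/2$.

For $d=1,2$, the transform $\hat\phi$ is obtained by integrating the square of that function over the remaining frequencies. Hence $\hat\phi\asymp(1+|\omega|)^{-d-3}$, and all derivatives of $\hat\phi$ obey the same upper bound. All derivatives of $\hat\phi^{1/2}$ are then integrable. Its inverse transform is a window $\psi$ satisfying Assumption 3.
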